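# Sharp worst case complexity of curvilinear Newton–Krylov methods with SYMMBK negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations a Newton–Krylov method may need to bring the gradient norm below $\epsilon$, when a curvilinear linesearch combines a Newton–type direction with a negative curvature direction. Our starting point is the SYMMBK–based method analyzed by Fasano, Piermarini and Roma, whose negative curvature direction has unit norm. In exact arithmetic, and without rules that discard this direction, we show that order $\epsilon^{-6}$ iterations can be required. The examples have three variables, are bounded below, and have Lipschitz gradient and Hessian.

The lower bound persists with an exact leftmost eigenvector. It holds for every deterministic linesearch on a bounded interval which is monotone, or nonmonotone with bounded memory, and which avoids excessively short steps. Armijo and exact linesearches are included. If the length of the direction is the $p$-th power of its absolute curvature, with $0\le p\le 1/2$, the exponent becomes $6/(1+2p)$. For gradient–related Newton–type directions and a monotone Armijo or exact linesearch, we prove a matching upper bound and show that $p=1$ restores the bound $O(\epsilon^{-2})$.

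**Keywords:** Newton–Krylov methods, Negative curvature directions, Curvilinear linesearch, Worst case complexity, Lower bounds

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable and possibly nonconvex. A classical way to steer a linesearch method towards second order critical points, due to McCormick [12] and to Moré and Sorensen [13], is the scheme

$$x_{k+1}=x_k+\alpha_k^2d_k+\alpha_ks_k. \tag{1.2}$$

Here $d_k$ is a Newton–type direction and $s_k$ is a negative curvature direction. Nonmonotone and large scale versions appear in [7, 10].

Fasano, Piermarini and Roma [6] obtain both directions from one run of SYMMBK, storing one additional vector. They normalize $s_k$ and bound its curvature by a fraction of the smallest eigenvalue of the Hessian, or of its restriction to a Krylov subspace [6, Propositions 6.1 and 6.6]. They also report many function evaluations, and call for a better linesearch [6, Section 9.1]. This suggests two ways to improve the method: a more accurate negative curvature direction, and a more accurate steplength. We determine how much these can achieve in the worst case.

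It is well known in practice that the different scalings of $d_k$ and $s_k$ may harm (1.2); see [1, 8]. Complexity bounds are available for methods that take the two kinds of step separately. Curtis and Robinson [5] reach gradient norm $\epsilon$ in $O(\epsilon^{-2})$ iterations, and Royer and Wright [16] obtain $O(\epsilon^{-3/2})$ using also regularized Newton steps. As regards lower bounds, Cartis, Gould and Toint [3, 4] give examples with exponents up to $2$ for steepest descent and for broad classes of second order methods. An example with exponent $3/2$, for a linesearch along nonpositive curvature directions, appears in [15]. Exponents above $2$ occur for trust region methods with unbounded Hessian approximations [9]. We are not aware of a published sharp bound for (1.2).

Our contributions are the following.

- With unit negative curvature directions, the SYMMBK–based scheme (1.2) can need order $\epsilon^{-6}$ iterations in dimension three (Proposition 6.2). This holds with the inner truncation rule of [6], for any pivoting rule, and for every deterministic linesearch in Definition 2.1. It also holds when $s_k$ is an exact leftmost eigenvector.
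- If $\|s_k\|$ is the $p$-th power of the absolute curvature, with $0\le p\le1/2$, the lower bound is $\epsilon^{-6/(1+2p)}$. Thus a square root scaling, as in [13], gives $\epsilon^{-3}$.
- For gradient–related $d_k$ and a monotone Armijo or exact linesearch these exponents are sharp, while $p=1$ gives $O(\epsilon^{-2})$ (Proposition 3.1).

Hence neither of the two improvements lowers the exponent $6$, whereas rescaling $s_k$ does. The lower bound concerns the normalized method analyzed in [6]. It does not apply to the codes tested there, which use an unnormalized direction and sometimes discard it (see Section 6.1).

The exponent has a simple origin. If $\|s_k\|=1$ and its curvature is about $-\epsilon^2$, the change in $f$ along the arc may behave like $-\epsilon^2\alpha^2+\alpha^3$. The best decrease is then of order $\epsilon^6$. The difficulty is to repeat this $\epsilon^{-6}$ times. The damped Newton steps tend to halve the gradient within about $\epsilon^{-4}$ iterations, the inner iterations may stop before meeting negative curvature, and the linesearch decides where the next iterate lies.

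As in [3, 4], we prescribe data first and interpolate afterwards. The data are chosen in response to the method, following the resisting oracle idea of [14]. We interpolate by Whitney's extension theorem, which Mascarenhas [11] used to build examples of divergence.

Section 2 defines the methods, and Section 3 proves the upper bound. Section 4 computes the output of SYMMBK in a special case. Section 5 builds a slow sequence of iterates, and Section 6 fits a function to it. We write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. The canonical basis is $\{e_j\}$, norms are Euclidean, and arithmetic is exact.

## 2 Preliminaries

We write $(f,x_0)\in\mathcal F(L)$ if $\nabla f$ and $\nabla^2 f$ are $L$–Lipschitz on $\mathbb R^n$ and $f(x_0)-\inf f\le L$.

### 2.1 The search directions

At an iterate with $g_k\ne0$, SYMMBK applies the Lanczos process to $H_k$, starting from $q_1=-g_k/\|g_k\|$. It stops when the Krylov subspace is exhausted, or when the Galerkin solution of $H_kd=-g_k$ has residual at most $\eta_k\|g_k\|$. We allow any forcing term with

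$$0\le\eta_k\le\min\{\|g_k\|,\ \sqrt n/k\}, \tag{2.1}$$

where $1/0=+\infty$. The upper value is the one used in [6].

The tridiagonal Lanczos matrix is factorized with $1\times1$ or $2\times2$ pivots, and the pivot blocks are diagonalized. This gives an $H_k$–conjugate basis $\{G_{(j)}\}$ of the Krylov subspace [6, Section 5]. With $\mu_j=G_{(j)}^TH_kG_{(j)}$, the Newton–type direction is

$$d_k=-\sum_{\mu_j\ne0}\omega_j\frac{g_k^TG_{(j)}}{\mu_j}G_{(j)}, \tag{2.2}$$

where $\omega_j=1$ if $\mu_j>0$, and $|\omega_j|\le1$ if $\mu_j<0$. Uphill terms may thus be kept, dropped, or reversed in the spirit of [2].

The unit negative curvature direction $\hat s_k$ is obtained in one of two ways. The first is that of [6]:

$$\hat s_k=\frac z{\|z\|},\qquad z=\sum_{\mu_j<0}a_jG_{(j)}\ne0,\qquad a_jg_k^TG_{(j)}\le0. \tag{2.3}$$

The second takes a unit eigenvector for $\lambda_{\min}(H_k)<0$, with $g_k^T\hat s_k\le0$. In both cases we set

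$$\nu_k=-\hat s_k^TH_k\hat s_k,\qquad s_k=\sigma_k\hat s_k,\qquad \tfrac12\nu_k^p\le\sigma_k\le2\nu_k^p. \tag{2.4}$$

We call $p$ the *scaling exponent*. The normalization in [6, (6.3)] corresponds to $p=0$ and $\sigma_k=1$. If there is no negative pivot, respectively no negative eigenvalue, we set $s_k=0$ and $\nu_k=\sigma_k=0$.

### 2.2 The curvilinear linesearch

Fix $A\ge1$, an integer $M\ge0$, and $c_0\in(0,1]$. For $0\le\alpha\le A$ let

$$\varphi_k(\alpha)=f(x_k+\alpha^2d_k+\alpha s_k),\qquad \Delta_k=-\tfrac12\varphi_k''(0)=-g_k^Td_k+\tfrac12\nu_k\sigma_k^2.$$

Let $N_k$ be the Lipschitz constant of $\varphi_k''$ on $[0,A]$.

**Definition 2.1.** *A method (1.2) satisfying (2.1)–(2.4) is* admissible *if the next conditions hold.*

*(i) All its choices are deterministic functions of the data met so far. These are $x_j,f(x_j),g_j,H_j$ for $j\le k$, the whole functions $\varphi_j$ for $j<k$, and, when choosing $\alpha_k$, the whole function $\varphi_k$.*

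*(ii) Whenever $\Delta_k>0$, the steplength $\alpha_k\in(0,A]$ satisfies*

$$\varphi_k(\alpha_k)\le\max_{0\le j\le\min\{M,k\}}f(x_{k-j}), \tag{2.5}$$

$$\alpha_k\ge c_0\min\{1,\ |\varphi_k''(0)|/N_k\}. \tag{2.6}$$

**Observation 2.2.** The usual rules satisfy (2.6). Indeed $\varphi_k'(0)\le0$, so

$$\varphi_k(\alpha)\le\varphi_k(0)-\Delta_k\alpha^2+\tfrac16N_k\alpha^3,\qquad \varphi_k'(\alpha)\le\varphi_k'(0)-2\Delta_k\alpha+\tfrac12N_k\alpha^2.$$

Given $\vartheta_1,\vartheta_2\in(0,1)$, the *Armijo rule* takes the first $\alpha\in\{1,\vartheta_2,\vartheta_2^2,\dots\}$ such that $\varphi_k(\alpha)\le\varphi_k(0)-\vartheta_1\Delta_k\alpha^2$. By the first inequality, this rule and its nonmonotone version satisfy (2.6) with $c_0=\min\{1,3\vartheta_2(1-\vartheta_1)\}$.

By the second inequality, every local minimizer of $\varphi_k$ on $[0,A]$ satisfies (2.6) with $c_0=1$. This covers the *exact linesearch*, which takes a global minimizer on $[0,A]$. The same inequality gives (2.6) under a curvature condition $\varphi_k'(\alpha)\ge\vartheta_3[\varphi_k'(0)+\alpha\varphi_k''(0)]$ with $0<\vartheta_3<1$, as in [13].

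## 3 An upper bound on the number of outer iterations

In this section we assume that $d_k$ is gradient–related, namely that for some $c_1,c_2>0$

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|. \tag{3.1}$$

**Proposition 3.1.** *Let $(f,x_0)\in\mathcal F(L)$ and $0\le p\le1$. Consider (1.2) with (2.2)–(2.4) and (3.1), using the monotone Armijo rule or the exact linesearch. For $0<\epsilon\le1$, the number of iterations with $\|g_k\|\ge\epsilon$ is $O(\epsilon^{-6/(1+2p)})$, and the number with $\nu_k\ge\epsilon$ is $O(\epsilon^{-3})$. The constants depend only on $L,c_1,c_2,\vartheta_1,\vartheta_2$.*

*Proof.* We drop the index $k$. For $0\le\alpha\le1$,

$$\begin{aligned}\varphi(\alpha)&\le f(x+\alpha s)+\alpha^2\nabla f(x+\alpha s)^Td+\tfrac L2\alpha^4\|d\|^2\\&\le f(x)+\alpha g^Ts-\alpha^2\Delta+\alpha^3s^THd+\tfrac L6\alpha^3\sigma^3+\tfrac L2\alpha^4\big(\sigma^2\|d\|+\|d\|^2\big).\end{aligned}$$

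In case (2.3), conjugacy gives $z^THd=-\sum_{\mu_j<0}\omega_ja_jg^TG_{(j)}\le-g^Tz$. For an eigenvector we have $s^THd\le\nu\sigma\|d\|$. In both cases $\alpha g^Ts+\alpha^3s^THd\le\alpha^3\nu\sigma\|d\|$.

Moreover $\|d\|^2\le c_2^2\Delta/c_1$, $\nu^2\sigma^2\le2L\Delta$ and $\sigma\le2L^p$. Using $2\sigma^2\|d\|\le\sigma^4+\|d\|^2$, we obtain

$$\varphi(\alpha)\le f(x)-\alpha^2\Delta+\alpha^3\,O(\Delta+\sigma^3).$$

The Armijo steplength is therefore at least a constant times $\min\{1,\Delta/\sigma^3\}$. The exact linesearch gives at least the Armijo decrease. Hence, for some $c>0$,

$$f(x_k)-f(x_{k+1})\ge c\min\{\Delta,\ \Delta^3/\sigma^6\}. \tag{3.2}$$

By (2.4) we have $\sigma^{1+2p}\le2(\nu\sigma^2)^p\le2(2\Delta)^p$. So the decrease is at least a constant times $\min\{\Delta,\Delta^{3/(1+2p)}\}$. Finally, $\|g\|\ge\epsilon$ implies $\Delta\ge c_1\epsilon^2$, while $\nu\ge\epsilon$ implies $\Delta\ge\epsilon^{1+2p}/8$. Since the total decrease is at most $L$, both bounds follow. □

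If negative curvature directions are never used, then $\sigma_k=0$ and (3.2) gives the familiar bound $O(\epsilon^{-2})$.

## 4 The output of SYMMBK on a Krylov subspace of dimension two

Every Hessian in our example will have the form

$$H=(q_1+\beta q_2)(q_1+\beta q_2)^T-h\,q_2q_2^T+\Lambda h\,q_3q_3^T, \tag{4.1}$$

where $q_1=-g/\|g\|$, $q_2$, $q_3$ are orthonormal in $\mathbb R^3$.

**Lemma 4.1.** *Let $h>0$ be small, $0<\beta\le8h$ and $\Lambda>-1/(1+\beta^2)$. Suppose the forcing term is smaller than $\beta$. Then, for any pivoting rule and either choice of $\hat s$,*

$$\hat s=\frac{\beta'q_1-q_2}{\sqrt{1+\beta'^2}}\quad\text{with}\quad(1-h)\beta\le\beta'\le\beta,\qquad\frac h{1+\beta^2}\le\nu\le-\lambda_{\min}(H)\le h. \tag{4.2}$$

*Moreover, with absolute implied constants,*

$$d=\|g\|(\kappa_1q_1+\kappa_2q_2),\qquad\kappa_1=1+O(h),\qquad|\kappa_2|\le(1+O(h))\,\beta/h. \tag{4.3}$$

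*Proof.* Since $Hq_1=q_1+\beta q_2$, the relative residual after one inner iteration is $\beta$, and the process continues. The second iteration exhausts the Krylov subspace and gives

$$T=\begin{pmatrix}1&\beta\\\beta&\beta^2-h\end{pmatrix}.$$

Its eigenvalues satisfy $1\le\theta_+\le1+\beta^2$ and $\theta_-=-h/\theta_+$. By the assumption on $\Lambda$, the number $\theta_-$ is the smallest eigenvalue of $H$, and it is simple.

With two $1\times1$ pivots we have $G_{(1)}=q_1$, $G_{(2)}=q_2-\beta q_1$, $\mu_1=1$ and $\mu_2=-h$. Then (2.3) gives $\beta'=\beta$ and $\nu=h/(1+\beta^2)$. Formula (2.2) gives $\kappa_1=1-\omega_2\beta^2/h$ and $\kappa_2=\omega_2\beta/h$.

With one $2\times2$ pivot, the $G_{(j)}$ are eigenvectors of $H$. They are parallel to $q_1+\beta'q_2$ and $q_2-\beta'q_1$, where $\beta'=\beta/(1-\theta_-)$. This proves (4.2) for that pivot, and also when $\hat s$ is chosen as an eigenvector. For the $2\times2$ pivot, (2.2) gives

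$$\kappa_1=\frac{1/\theta_++\omega_2\beta'^2/\theta_-}{1+\beta'^2},\qquad\kappa_2=\frac{\beta'(1/\theta_+-\omega_2/\theta_-)}{1+\beta'^2}.$$

In both cases (4.3) follows from $\beta^2/h\le64h$. □

## 5 Building a slow sequence of iterates

Fix an admissible method with $0\le p\le1/2$. We supply it with values $f_k$, vectors $g_k$, matrices $H_k$ and functions $\varphi_k$. Section 6 will show that they all come from one function $f$.

From now on, the constants in $O(\cdot)$ depend only on $A,M,c_0$. The symbol $o(\cdot)$ refers to $\epsilon\to0$, uniformly in $k$, in $p$, in the point of the arc, and in the choices of the method. We take $\epsilon$ sufficiently small in terms of $A,M,c_0$.

### 5.1 The data at an iterate

Define

$$h_*=\epsilon^{2/(1+2p)},\qquad h_k=\max\Big\{h_*,\ \frac{\epsilon}{\sqrt{1+k\epsilon}}\Big\},\qquad\beta_k=\frac{8h_k^2}\epsilon,\qquad K=\lceil h_*^{-3}\rceil.$$

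The $k$-th step will have length of order $h_k$. The second term in the maximum serves only to prevent early truncation under (2.1). Since $\epsilon^2\le h_*\le\epsilon$ and $\sum_{k\ge0}(1+k\epsilon)^{-3/2}\le1+2/\epsilon$, we have

$$h_k^2\le h_*\le h_k\le\epsilon,\qquad\beta_k\le8h_k,\qquad1\le\frac{h_k}{h_{k+1}}\le\sqrt{1+\epsilon},\qquad\sum_{k=0}^{K+1}h_k^3\le2. \tag{5.1}$$

Write $x=(t,u,v)$ and $w=u-v$. The function $f$ will be a perturbation of the convex quadratic

$$F(x)=\tfrac12t^2+100\,h_*w^2.$$

Let $b_k=e_2$ for even $k$ and $b_k=e_3$ for odd $k$. The $k$-th step will be almost parallel to $b_k$. Thus the iterates follow a staircase along the diagonal $u=v$, while $t$ stays between $\epsilon$ and $2\epsilon$.

Let $C\ge1200$ be the absolute constant of Lemma 5.2 below, and put

$$R'=8(2M+1)C,\qquad\delta=\frac{c_0}{2CR'},\qquad R''=\frac{R'}{\delta^3}.$$

The state at iteration $k$ consists of $x_k$, $f_k$ and two scalars $\gamma_k,\Lambda_k$. We start from $x_0=(\epsilon,0,0)$, $f_0=F(x_0)$ and $\gamma_0=\Lambda_0=0$. We will maintain the conditions

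$$\epsilon\le t_k\le2\epsilon,\qquad|w_k|\le\begin{cases}2h_k,&k\text{ even},\\4h_k,&k\text{ odd},\end{cases} \tag{5.2}$$

$$|\gamma_k|\le3CR'',\qquad-1+c_0/C\le\Lambda_k\le3R''. \tag{5.3}$$

Set $\rho_k=50$ if $t_k\le3\epsilon/2$, and $\rho_k=-50$ otherwise. Define

$$g_k=t_ke_1-(t_k\beta_k+\rho_kh_*h_k)\,b_k+\gamma_kh_k^2\,b_{k+1}. \tag{5.4}$$

The term containing $\rho_k$ tilts $s_k$ slightly, so that $s_k$ restores the gradient removed by $d_k$. Let

$$q_1=-\frac{g_k}{\|g_k\|},\qquad\xi=b_k^Tq_1,\qquad q_2=-\frac{b_k-\xi q_1}{\sqrt{1-\xi^2}},$$

and complete the orthonormal basis with $q_3$. Define $H_k$ by (4.1), with parameters $\beta_k,h_k,\Lambda_k$. Let $P_k$ be the quadratic polynomial such that $F+P_k$ has value $f_k$, gradient $g_k$ and Hessian $H_k$ at $x_k$.

The method now chooses its directions. We parametrize its arc by $\ell=\alpha\sigma_k$:

$$y_k(\ell)=x_k+\ell\hat s_k+(\ell/\sigma_k)^2d_k,\qquad0\le\ell\le A\sigma_k.$$

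When $k$ is fixed we drop it, and write $b=b_k$ and $\bar b=b_{k+1}$.

**Lemma 5.1.** *Suppose (5.2) and (5.3) hold at iteration $k$. Then Lemma 4.1 applies, and along the arc*

$$y'(\ell)=b+o(1),\qquad y''=O(1),\qquad\bar b^T(y(\ell)-x_k)=O(h^2), \tag{5.5}$$

$$\big|t\,e_1^T(y(\ell)-x_k)-\rho h_*h\ell\big|\le h_*\ell\,(17h+33\ell). \tag{5.6}$$

*Moreover $\nabla P(x_k)=\gamma h^2\bar b+r$, where $r$ is independent of $\gamma$ and $\Lambda$, and $\|r\|\le1200h^2$. Finally,*

$$\nabla^2P=O(h),\qquad b^T\nabla^2P\,b=-h-200h_*+o(h),\qquad\bar b^T\nabla^2P\,\bar b=\Lambda h-200h_*+o(h). \tag{5.7}$$

*Proof.* The part of $g$ orthogonal to $e_1$ is $O(h^2)=O(t\beta)$. Hence $\|g\|=t(1+O(\beta^2))\in[\epsilon,3\epsilon]$, and

$$\beta\ge\frac{8\epsilon}{1+k\epsilon}\ge4\min\{\epsilon,1/k\}>\eta_k.$$

By (5.1) and (5.3), Lemma 4.1 applies. In particular $h/2\le\nu\le h$, so (2.4) gives

$$\sigma\le2,\qquad\epsilon^2/\sigma^2\le8h_*. \tag{5.8}$$

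We have $q_1=-e_1+O(\beta)$, $q_2=-b+O(\beta)$ and $q_3=\pm\bar b+O(\beta)$. Also

$$e_1^Tq_1=-1+O(\beta^2),\qquad\bar b^Tq_2=O(\beta^2),\qquad\xi=\beta+\rho h_*h/t+O(\beta^3).$$

By (4.2),

$$\hat s=(1+O(\beta^2))\,b-(\xi-\beta'+O(\beta^3))\,q_1.$$

Now $0\le t(\beta-\beta')\le16h^3\le16h_*h$, and $t\beta^3=O(h^4)=o(h_*h)$. Therefore

$$\hat s=b+O(h),\qquad\bar b^T\hat s=O(h^2),\qquad|t\,e_1^T\hat s-\rho h_*h|\le17h_*h.$$

By (4.3) we have $d=-\kappa_1g+O(h)\,q_2$, whence

$$\|d\|=O(\epsilon),\qquad\bar b^Td=O(h^2),\qquad e_1^Td=-t(1+o(1)).$$

From (5.8) we get $\ell\|d\|/\sigma^2=O(\sqrt{h_*})$, $\|d\|/\sigma^2=O(h_*/\epsilon)=O(1)$ and $t|e_1^Td|/\sigma^2\le33h_*$. These estimates prove (5.5) and (5.6).

Next, $r=-(t\beta+\rho h_*h)b-200h_*w(e_2-e_3)$ has norm at most $(66+800\sqrt2)h^2\le1200h^2$. Finally,

$$\nabla^2P=H-e_1e_1^T-200h_*(e_2-e_3)(e_2-e_3)^T.$$

Since $q_1+\beta q_2=-e_1+O(h)$, the estimates for $q_2$ and $q_3$ give (5.7). □

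### 5.2 The function shown to the linesearch

For even $k$, set $(R_k,R_{k+1})=(R',R'')$ if $w_k\le0$, and $(R_k,R_{k+1})=(R'',R')$ otherwise. The larger value will force the shorter step, which keeps the staircase near the diagonal.

Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\tau_k$ be the second order Taylor polynomial of $P_k(y_k(\ell))-P_k(x_k)$ at $\ell=0$. Define

$$\psi_k(\ell)=P_k(x_k)+\big[1-\chi(\ell/h_k)\big]\big[\tau_k(\ell)+R_k\ell^3\big]+\chi(\ell/h_k)R_kh_k^3,$$

$$\Phi_k(\ell)=F(y_k(\ell))+\psi_k(\ell).$$

We give the linesearch the function $\varphi_k(\alpha)=\Phi_k(\alpha\sigma_k)$. It returns $\alpha_k$, and we put

$$\ell_k=\alpha_k\sigma_k,\qquad x_{k+1}=y_k(\ell_k),\qquad f_{k+1}=\Phi_k(\ell_k).$$

**Lemma 5.2.** *There is an absolute constant $C$ such that, under the assumptions of Lemma 5.1, the $j$-th derivative of $\psi-\psi(0)$ is bounded by $CRh^{3-j}$ along the arc, for $0\le j\le3$. Moreover,*

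$$\Phi(\ell)\ge f_k+R\min\{\ell,h\}^3-Ch^3,\qquad\Phi''(0)\le-h/2,\qquad|\Phi'''|\le CR. \tag{5.9}$$

*Proof.* Lemma 5.1 gives

$$|\tau'(0)|\le1201h^2,\qquad\tau''=-h-200h_*+o(h). \tag{5.10}$$

The constants in (5.3) affect only how small $\epsilon$ must be for these estimates, so the choice of $C$ is not circular. Since $R\ge1$ and $\psi$ is constant for $\ell\ge2h$, the bounds on $\psi$ follow. We also get $\psi(\ell)-\psi(0)\ge R\min\{\ell,h\}^3-C'h^3$, with $C'$ absolute.

Along the arc, $w$ changes by $\pm\ell(1+o(1))$. By (5.2), (5.6) and the convexity of $t^2/2$,

$$\begin{aligned}F(y(\ell))-F(x_k)&\ge-h_*\ell(67h+33\ell)+100h_*\big(\tfrac12\ell^2-9h\ell\big)\\&=h_*(17\ell^2-967h\ell)\ \ge\ -\tfrac{967^2}{68}h^3.\end{aligned}$$

This proves the first inequality in (5.9). Next, $\Phi''(0)=-\nu+2g^Td/\sigma^2\le-h/2$. Finally, $\nabla^2F\,y'=o(1)$ and $y''=O(1)$, so $(F\circ y)'''=3(y'')^T\nabla^2F\,y'=o(1)$. □

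### 5.3 Passing to the next iterate

The new data must agree with the function already shown to the linesearch. The scalars $\gamma_{k+1}$ and $\Lambda_{k+1}$ are used for this purpose.

**Lemma 5.3.** *The construction can be continued for all $k\le K$, preserving (5.2) and (5.3), so that*

$$\frac{c_0h_k}{2CR_k}\le\ell_k\le\frac{h_k}2\Big(\frac{R'}{R_k}\Big)^{1/3}, \tag{5.11}$$

$$(P_{k+1}\circ y_k)^{(j)}(\ell_k)=\psi_k^{(j)}(\ell_k),\qquad j=0,1,2. \tag{5.12}$$

*Proof.* We proceed by induction, assuming (5.2) and (5.3) up to index $k$. Write $h=h_k$.

*The steplength.* By (5.9), $f_i-f_{i+1}\le Ch_i^3$ for $i<k$. Hence, by (5.1), the right hand side of (2.5) is at most $f_k+2MCh^3$. Using (5.9) again,

$$R_k\min\{\ell_k,h\}^3\le(2M+1)Ch^3=R'h^3/8.$$

This is the upper bound in (5.11). Also $|\varphi_k''(0)|/N_k\ge h/(2CR_k\sigma_k)$, and the last quantity is less than $1$ by (5.8). So (2.6) gives the lower bound.

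*The coordinate $t$.* Since $\ell_k\le h$, (5.6) shows that $t_{k+1}-t_k$ is zero or has the sign of $\rho_k$. Its modulus is at most $100h_*h^2/\epsilon\le100\epsilon^2$. Thus $t_{k+1}\in[\epsilon,2\epsilon]$.

*The coordinate $w$.* We have $w_{k+1}-w_k=(-1)^k\ell_k(1+o(1))$. If $k$ is even, then $|w_{k+1}|\le3h\le4h_{k+1}$.

Let $k$ be odd. By (5.11), a step $i$ with $R_i=R'$ has $\delta h_i\le\ell_i\le h_i/2$, while one with $R_i=R''$ has $\ell_i\le\delta h_i/2$. Therefore $w_{k+1}-w_{k-1}$ is positive if $w_{k-1}\le0$, and negative otherwise. Its modulus lies between $\delta h_{k-1}/3$ and $h_{k-1}$. It follows that

$$|w_{k+1}|\le(2-\delta/3)h_{k-1}\le2h_{k+1}.$$

*The matching conditions.* For $j=0$, (5.12) is the definition of $f_{k+1}$. Since $b_{k+2}=b_k$, for $j=1$ it reads

$$\big(\gamma_{k+1}h_{k+1}^2b_k+r_{k+1}\big)^Ty_k'(\ell_k)=\psi_k'(\ell_k).$$

The bound on $r_{k+1}$ in Lemma 5.1 uses only (5.2). By (5.5) and Lemma 5.2, the equation has a unique solution, and $|\gamma_{k+1}|\le(1+o(1))(CR''+1200)\le3CR''$.

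With $\gamma_{k+1}$ fixed, the left hand side of (5.12) for $j=2$ is affine in $\Lambda_{k+1}$. Its slope is $h_{k+1}(q_3^Ty_k'(\ell_k))^2=h(1+o(1))$, where $q_3$ refers to iteration $k+1$. Apply Lemma 5.1 at iteration $k+1$ with $\Lambda_{k+1}=0$. Together with (5.5), it shows that the constant term is $-200h_*+o(h)$.

Since $\ell_k<h$, the right hand side is $\tau_k''+6R_k\ell_k$. By (5.10), the solution is

$$\Lambda_{k+1}=-1+6R_k\ell_k/h+o(1).$$

Finally, (5.11) gives $3c_0/C\le6R_k\ell_k/h\le3R''$, so (5.3) holds at iteration $k+1$. □

## 6 A lower bound on the number of outer iterations

We use Whitney's extension theorem in the following form [17, Chapter VI, Theorem 4]. Let $\Gamma\subset\mathbb R^3$ be closed, and for each $x\in\Gamma$ let $\Pi_x$ be a polynomial of degree at most two. Suppose that, for all $x,x'\in\Gamma$ and $i=0,1,2$,

$$\|\nabla^i\Pi_x(x)\|\le B,\qquad\|\nabla^i(\Pi_x-\Pi_{x'})(x)\|\le B\|x-x'\|^{3-i}. \tag{6.1}$$

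Then some $E\in C^2(\mathbb R^3)$ has Taylor polynomial $\Pi_x$ at every $x\in\Gamma$. Moreover $E$, $\nabla E$, $\nabla^2E$ and the Lipschitz constant of $\nabla^2E$ are bounded by an absolute constant times $B$.

**Lemma 6.1.** *There is $E\in C^2(\mathbb R^3)$ such that, for $0\le k\le K$, its Taylor polynomial at $x_k$ is $P_k$ and $E\circ y_k=\psi_k$ on $[0,A\sigma_k]$. The function $E$, its first two derivatives and the Lipschitz constant of $\nabla^2E$ are $O(1)$.*

*Proof.* Let $\Gamma_k=y_k([0,A\sigma_k])$ and $\Gamma=\bigcup_{k\le K}\Gamma_k$.

*A function near each arc.* Consider the map $(\ell,\zeta)\mapsto y_k(\ell)+\zeta$, with $\zeta\perp b_k$. By (5.5) it is a diffeomorphism onto a slab. The derivatives of orders one to three of this map and of its inverse are $O(1)$. Put $\pi(\ell)=1-\chi(4|\ell|/\ell_k)$ and

$$J_i(\ell,\zeta)=P_i(y_k(\ell)+\zeta)-P_i(y_k(\ell)),\qquad i=k,\ k+1.$$

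On the slab define

$$U_k(y_k(\ell)+\zeta)=\psi_k(\ell)+\pi(\ell)J_k(\ell,\zeta)+\pi(\ell-\ell_k)J_{k+1}(\ell,\zeta).$$

Then $U_k\circ y_k=\psi_k$. Near $x_k$ we have $U_k-P_k=\psi_k(\ell)-P_k(y_k(\ell))$, which vanishes at $\ell=0$ together with its first two derivatives. So the Taylor polynomial of $U_k$ at $x_k$ is $P_k$. In the same way, (5.12) shows that its Taylor polynomial at $x_{k+1}$ is $P_{k+1}$.

Suppose $\|\zeta\|\le3h_k$. Where a cutoff is nonzero, the point is within $O(h_k)$ of both $x_k$ and $x_{k+1}$. There, by Lemma 5.1, the derivatives of order $j\le3$ of $J_k$ and $J_{k+1}$ are $O(h_k^{3-j})$. Also $\pi^{(j)}=O(h_k^{-j})$ by (5.11). Together with Lemma 5.2, this gives

$$\nabla^j\big(U_k-P_k(x_k)\big)=O(h_k^{3-j}),\qquad0\le j\le3,\quad\|\zeta\|\le3h_k. \tag{6.2}$$

*Separation of the arcs.* Let $x\in\Gamma_j$ and $x'\in\Gamma_k$, with $j\le k$, and put $D=\|x-x'\|$.

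If $k=j+1$, then by (5.5) the vectors $x-x_k$ and $x'-x_k$ are multiples of $b_j+o(1)$ and $b_k+o(1)$. Since $b_j\perp b_k$,

$$\|x-x_k\|+\|x'-x_k\|\le2D. \tag{6.3}$$

If $k\ge j+2$, consider the coordinate along $b_{j+1}$. On an arc $\Gamma_i$ with $i-j$ even, it varies by $O(h_i^2)$. On an arc with $i-j$ odd it increases, and it gains at least $\ell_i/2$ between $x_i$ and $x_{i+1}$. Summing, and using (5.1) and (5.11), we obtain

$$D\ \ge\ \frac12\sum_{\substack{j<i<k\\i-j\text{ odd}}}\ell_i-O\Big(\sum_{i=j}^kh_i^2\Big)\ \ge\ c\sum_{i=j}^kh_i, \tag{6.4}$$

where $c\in(0,1]$ depends only on $A,M,c_0$.

Thus only consecutive arcs meet, and they meet only at their common iterate. We can therefore define $\Pi_x$, for $x\in\Gamma_k$, as the second order Taylor polynomial of $U_k$ at $x$.

*Verification of (6.1).* We have $P_0(x_0)=0$ and $P_{i+1}(x_{i+1})-P_i(x_i)=O(h_i^3)$. So (5.1) and (6.2) give the first condition with $B=O(1)$. For the second we distinguish three cases.

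- Suppose $k=j$ and $D\le h_k$. The segment joining $x$ and $x'$ lies in the part of the slab where $\|\zeta\|\le3h_k$. Taylor's theorem and (6.2) give the bound.
- Suppose $k\ge j+2$, or else $k=j$ and $D>h_k$. Then $D\ge c\sum_{i=j}^kh_i$. The values $\Pi_x(x)$ and $\Pi_{x'}(x')$ differ by $O(\sum_{i=j}^kh_i^3)=O(D^3)$. By (6.2), both gradients are $O(D^2)$ and both Hessians are $O(D)$. The bound follows.
- Suppose $k=j+1$. Write $\Pi_x-\Pi_{x'}=(\Pi_x-P_k)+(P_k-\Pi_{x'})$. By the result for a single arc and by (6.3), the $i$-th derivative of each term is $O(D^{3-i})$ at $x_k$. These terms are quadratic polynomials and $\|x-x_k\|\le2D$, so the same estimates hold at $x$.

Whitney's theorem completes the proof. □

We can now prove the main result.

**Proposition 6.2.** *Given $A,M,c_0$, there are $L,\epsilon_0>0$ with the following property. For every admissible method with scaling exponent $0\le p\le1/2$, and every $0<\epsilon\le\epsilon_0$, there is $(f,x_0)\in\mathcal F(L)$, with $n=3$ and compact level sets, such that*

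$$\|\nabla f(x_k)\|\ge\epsilon\qquad\text{for all }\ 0\le k\le\epsilon^{-6/(1+2p)}.$$

*At all these iterations, (3.1) holds with $c_1=1/2$ and $c_2=10$, and*

$$g_k^Ts_k<0,\qquad\hat s_k^TH_k\hat s_k\le(1-64\epsilon^2)\,\lambda_{\min}(H_k)<0. \tag{6.5}$$

*Proof.* Take $f=F+E$, with $E$ from Lemma 6.1. The function $F$ is a nonnegative quadratic with Hessian $O(1)$, and $F(x_0)=\epsilon^2/2$. Hence $(f,x_0)\in\mathcal F(L)$ with $L=O(1)$.

To obtain compact level sets, add $\int_0^{\|x\|}\chi(\varrho-\varrho_0)\,d\varrho$, where the ball $\|x\|\le\varrho_0$ contains $\Gamma$. This term is nonnegative and coercive, it vanishes near $\Gamma$, and its second and third derivatives are $O(1)$.

The value, gradient and Hessian of $f$ at $x_k$ are $f_k$, $g_k$ and $H_k$, and $f\circ y_k=\Phi_k$. The method is deterministic, so by induction its run on $f$ is the run constructed in Section 5. In particular $\|g_k\|\ge t_k\ge\epsilon$ for all $k\le K$, and $K\ge\epsilon^{-6/(1+2p)}$.

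Since $\beta_k\le8h_k$, (4.3) gives $\kappa_1=1+o(1)$ and $|\kappa_2|\le9$, which yields (3.1). Finally, (6.5) follows from (4.2) and $\beta_k\le8\epsilon$. □

**Observation 6.3.** Consider runs satisfying (3.1) with $c_1=1/2$ and $c_2=10$, using the monotone Armijo rule or the exact linesearch. For $0\le p\le1/2$ and $L$ large enough, Propositions 3.1 and 6.2 show that the worst case number of iterations is

$$\Theta\big(\epsilon^{-6/(1+2p)}\big).$$

For the Armijo rule, the worst case number of function evaluations is larger by a factor $\Theta(\log(1/\epsilon))$. Indeed, (5.8) and (5.11) give $\alpha_k\le\sqrt{8\epsilon}$ in the example. Conversely, the proof of Proposition 3.1 shows that $\alpha_k$ is at least a constant times $\epsilon^2$ whenever $\|g_k\|\ge\epsilon$.

**Observation 6.4.** By (6.5), the directions in the example capture asymptotically all of the smallest eigenvalue. Thus the slow progress is not caused by the losses in the curvature estimates of [6], and it would remain if those losses were removed.

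### 6.1 Issues on the scaling and on the zeroing rules

Two rules for discarding $s_k$ are used in [6, Section 9]. Rule (9.2) there acts only when the gradient norm is below a threshold. It is never triggered in our example if that threshold is at most $\epsilon$.

Rule (9.1) there discards, in particular, any direction much longer than $d_k$. Under (3.1) it enforces $\sigma_k^2=O(\Delta_k)$, so (3.2) gives $O(\epsilon^{-2})$ iterations. However, it then discards a unit direction near every stationary point, including saddle points. The codes tested in [6] apply both rules to the unnormalized vector $z$, and Proposition 6.2 says nothing about them.

The choice $\sigma_k=\nu_k$, used in other frameworks in [5, 16], needs no such rule. It is also inexpensive, because conjugacy gives $\nu_k=-\sum_{\mu_j<0}a_j^2\mu_j/\|z\|^2$. Under the assumptions of Proposition 3.1 it lowers the exponent from $6$ to $2$, and it keeps the bound $O(\epsilon^{-3})$ on the number of iterations with $\nu_k\ge\epsilon$.

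Our lower bound is asymptotic, and we have not tried to optimize $L$ or $\epsilon_0$. It does not cover randomized linesearches or steplengths that violate (2.6). The sharp exponent for $1/2<p<1$ is also left open.
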